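# The Price of Alignment in Post-Integrated Inference: Minimax Rates under Lipschitz Batch Distortions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data integration embeds each batch and then aligns the batches. Du, Roeder and Wasserman justify inference on a projected direct effect when the embedding error $\ell$ is $o(n^{-1/2})$. We ask how far this can be relaxed when the error comes from alignment. In our model, each of $J$ batches reveals an $r$-dimensional latent state up to an unknown bi-Lipschitz map. The anchors are $q$ Gaussian control outcomes with known loadings. Densities are bounded above and below, the latent density and regression functions are Lipschitz, and treatment may be confounded with batch. For every $r$, for $q\le n^\gamma$ with $\gamma<2/r$, and for fixed, sufficiently large $J$, we find the minimax rate up to constants. It exceeds $\ell^2$ by a power of $n$. For fixed $J$, root-$n$ estimation in dimensions one, two and three is possible exactly when $q$ is at least of order $n^{1/8}$, $n^{1/4}$ and $n^{11/24}$. Necessity is proved for $J\ge2$ in the first two cases and $J\ge130$ in the third. Above these thresholds, a higher-order estimator has the oracle influence function.

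## 1. Introduction

Genomic studies collect their units in batches, and a treatment such as disease status often varies mainly between batches. The many outcomes measured in one batch describe the geometry of its units in detail, but each batch has its own coordinates. Integration methods therefore embed and then align (Haghverdi et al., 2018; Ding et al., 2026). Control outcomes, which respond to the latent state but not directly to treatment, are natural anchors (Gagnon-Bartsch & Speed, 2012). Reliable controls are scarce, so it matters how many are needed.

Du, Roeder & Wasserman (2024) study inference after integration. For a treatment $X$, an outcome $Y$ and a latent state $U\in\mathbb R^r$, their target is the projected direct effect
$$
\beta=\theta/\Sigma,\qquad \theta=\mathbb E[\operatorname{Cov}(X,Y\mid U)],\qquad \Sigma=\mathbb E[\operatorname{Var}(X\mid U)].\tag{1}
$$
Under Lipschitz conditions, their Theorem 2 bounds the bias from using an estimated embedding by a multiple of its $L_2$ error $\ell$. Their Corollary 1 gives inference on $\beta$ when $\ell=o(n^{-1/2})$. An embedding computed from a unit's own $q$ controls typically has $\ell\asymp q^{-1/2}$, so this asks for $q\gg n$. The bias of such an embedding is in fact $O(\ell^2)$, which is negligible once $q\gg n^{1/2}$; see Remark 2.

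Integration promises more. If the other outcomes show which units of a batch are neighbours, their controls can be pooled. With batches of size $m$, the embedding error falls to $\ell=(qm)^{-1/(r+2)}$. Suppose that some debiasing method again achieved error $n^{-1/2}+\ell^2$. With a fixed number of batches, boundedly many controls would then give root-$n$ estimation for $r\le2$, as they do in linear models (Wang et al., 2017).

No method achieves this. An alignment error is shared by neighbouring units of a batch. It therefore changes the apparent abundance of latent states in that batch, and with it the propensity score.

This paper makes three contributions, all in the model of Assumption 1, which has noise-free batch embeddings, Gaussian controls and Lipschitz nuisance functions. First, we prove a lower bound for each integer $k$, given enough batches. It hides a change of abundance in the $k$th moment of the alignment error. Second, we construct an estimator that matches the best of these bounds in every dimension, for a fixed, sufficiently large number of batches $J$ and $q\le n^\gamma$ with $\gamma<2/r$. Table 1 shows the consequences for $r\le3$. The required embedding accuracy lies strictly between $n^{-1/2}$ and $n^{-1/4}$. Third, we let $J$ grow, subject to condition (4) below. The rate $n^{-1/2}+\ell^2$ is restored, up to an arbitrarily small power of $n$, once $J\ge\ell^{-(r+4)/2}$.

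**Table 1.** Results under Assumption 1 for fixed $J$, with $J\ge2$ for $r\le2$ and $J\ge130$ for $r=3$.

| $r$ | Minimax risk for fixed $q$ | Controls needed for root-$n$ estimation | $\ell$ at that threshold |
|---|---|---|---|
| 1 | $n^{-4/9}$ | $n^{1/8}$ | $n^{-3/8}$ |
| 2 | $n^{-2/5}$ | $n^{1/4}$ | $n^{-5/16}$ |
| 3 | $n^{-1/3}$ | $n^{11/24}$ | $n^{-7/24}$ |

Appendix A reviews related work and the origins of the techniques.

## 2. Post-integrated inference with unaligned embeddings

### 2.1. Model and estimand

We observe $n$ independent copies of $(B,V,W,X,Y)$. Here $B\in\{1,\dots,J\}$ is the batch, $V\in[0,1]^r$ is the unaligned embedding, and $W\in\mathbb R^r$ summarizes the controls. We treat one outcome at a time. Fix $L\ge8$ and let $q\ge1$.

**Assumption 1.**

(i) (Unaligned embeddings) The joint density of $(B,V)$ lies between $1/(LJ)$ and $L/J$. The latent state is $U=f_B(V)$, where each $f_b$ is an unknown bijection of $[0,1]^r$, and $f_b$ and $f_b^{-1}$ are $L$-Lipschitz.

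(ii) (Surrogate controls) $W=U+q^{-1/2}Z$, where $Z\sim\mathcal N(0,I_r)$ is independent of $(B,V,X,Y)$.

(iii) (Regularity) $X\in\{0,1\}$, $|Y|\le1$ and $\Sigma\ge1/L$. The density $p$ of $U$ lies between $1/L$ and $L$. The functions $p(u)$, $a(u)=\mathbb E[X\mid U=u]$ and $\mathbb E[Y\mid X=x,U=u]$ are $L$-Lipschitz in $u$.

It follows that $\mu(u)=\mathbb E[Y\mid U=u]$ is Lipschitz. The minimax risk is
$$
\mathcal R=\inf_{\hat\beta}\sup_{\mathbb P}\mathbb E|\hat\beta-\beta|,
$$
where the supremum is over laws satisfying Assumption 1 and the estimator may be randomized.

**Remark 1 (Interpretation).** Condition (i) idealizes having so many outcomes that each batch's geometry is known exactly. For (ii), suppose the controls are $\Gamma U$ plus standard Gaussian noise, with known loadings $\Gamma\in\mathbb R^{q\times r}$ and $\Gamma^\top\Gamma=qI_r$. Then $W$ is the least-squares score, which is sufficient. The regression conditions in (iii) are those of Du et al. (2024, Assumption 5); the density conditions are additional. Treatment may be determined by batch.

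**Remark 2 (Adjusting for a unit's own controls).** By (ii) and the law of total covariance,
$$
\mathbb E[\operatorname{Cov}(X,Y\mid W)]-\theta=\mathbb E[\operatorname{Cov}\{a(U),\mu(U)\mid W\}].
$$
By Cauchy–Schwarz and the Lipschitz conditions, this is $O(1/q)$. The same holds for $\Sigma$. The identity uses the independence of $W$ and $(X,Y)$ given $U$, which fails for an aligned embedding $\hat f_B(V)$.

### 2.2. The alignment rate

Let $m=n/J$ be the average batch size. Averaging $W$ locally within batches estimates $U$ with error of order
$$
\ell=(qm)^{-1/(r+2)}.
$$
For integers $k\ge1$, define
$$
d_k=r+2+\frac{r+4}{2k}-\frac r{k^2},\qquad
\rho_k=\min\Big\{(nq^k)^{-4/(r+4k+4)},\ (J^{1/k}qm)^{-2/d_k}\Big\},\qquad
\rho=\sup_{k\ge1}\rho_k.\tag{2}
$$
Equivalently, $h=\rho_k^{1/2}$ is the unique solution of $h^{r/2}I_k(h)=1$, where
$$
I_k(h)=nq^kh^{2k+2}\max\{1,\,mh^{r(1+1/k)}\}^{k-1}.\tag{3}
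$$

The formula has the following heuristic meaning. Two random displacements of size $\delta$ whose first $k-1$ moments agree can produce densities that differ by $(\delta/h)^k$ at spatial scale $h$. Lipschitz continuity permits a difference of order $h$, so $\delta=h^{1+1/k}$. The controls carry information of order $I_k(h)$ about this change. Giving it an independent sign on each of $h^{-r}$ regions hides it until $I_k(h)$ reaches $h^{-r/2}$. Meanwhile, $\beta$ moves by $h^2$.

The upper bound is proved in the range
$$
J\le n^\alpha,\qquad q\le m^\gamma,\qquad\text{for fixed }\alpha<1,\ \gamma<2/r.\tag{4}
$$
The restriction on $q$ means that pooling improves on a unit's own controls by a power of $n$. Indeed, (4) implies that for some $c>0$,
$$
q^{-1}\ell^{-2}=m\ell^r\ge n^c,\qquad n^{-1/r}\le\ell\le n^{-c},\qquad \rho\le n^{-c}.\tag{5}
$$

## 3. Statistical properties with estimated alignments

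### 3.1. Lower bounds

**Theorem 1 (Lower bound).** Let $J_1=2$, and let $J_k=2^{r+k+1}+2$ for $k\ge2$. For every $r,k\ge1$ there is $c=c(r,k)>0$ such that, whenever $n\ge J\ge J_k$ and $q\ge1$,
$$
\mathcal R\ge c\,(n^{-1/2}+\rho_k).
$$
Moreover, within the model of Assumption 1, every test of $\beta=0$ against $\beta\ge c\rho_k$ has worst-case error probabilities summing to at least $1/2$.

In the examples that give $\rho_k$, the law of $(B,V,X,Y)$ is fixed and only the maps $f_b$ vary. This term is therefore due entirely to alignment. It is unaffected by any number of further outcomes generated from $(B,V,X,Y)$ by a fixed mechanism.

### 3.2. Higher-order semiparametric inference

Split the sample into five folds of equal size, discarding at most four units. Write $O=(1,X,Y)^\top$. Fix a small $\epsilon>0$ and put $K=\lceil2/\epsilon\rceil$.

The first step estimates a fold average $\mathbb P_nG(O,U)$ of a function that may vary rapidly in $U$. It expands $G$ around a pilot embedding, decomposes the embedding error into resolution levels, and estimates only selected products of levels.

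**Algorithm 1 (Debiased average on one fold).** The inputs are a bandwidth $t$ and a function $G(o,u)$ that is smooth in $u$.

1. For each unit, draw independent $\xi^{(0)},\dots,\xi^{(K)}\sim\mathcal N\{0,(K+1)q^{-1}I_r\}$, with average $\bar\xi$. Set $W^{(s)}=W+\xi^{(s)}-\bar\xi$.
2. Let $l_-$ and $l_+$ be the smallest integers with $2^{-l_-}\le\ell$ and $2^{-l_+}\le m^{-1/r}$. For $l_-\le l<l_+$, let the matrix $\Pi_l$ average over units that share a batch and whose $V$ lies in the same dyadic cube of side $2^{-l}$. Let $\Pi_{l_+}$ be the identity.
3. For each unit, let $\hat U$ be the point of $[0,1]^r$ nearest to $\Pi_{l_-}W^{(0)}$. For $s\ge1$, set $\hat D^{(s)}_{l_-}=\Pi_{l_-}W^{(s)}-\hat U$ and $\hat D_l^{(s)}=(\Pi_l-\Pi_{l-1})W^{(s)}$ for $l>l_-$.
4. Let $\mathcal K_1=\{l_-,\dots,l_+\}$. For $2\le j\le K$, put $l_j^*=\min\{l_+,\lceil(1+1/j)\log_2(1/t)\rceil\}$ and
$$
\mathcal K_j=\Big\{(l_1,\dots,l_j)\in\mathcal K_1^j:\ \sum_s(l_s-l_j^*)\le\tfrac12\max_s(l_s-l_j^*)\Big\}.
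$$
5. With derivatives taken in $u$, return
$$
T_t(G)=\mathbb P_nG(O,\hat U)+\sum_{j=1}^K\frac1{j!}\sum_{(l_1,\dots,l_j)\in\mathcal K_j}\mathbb P_n\nabla^jG(O,\hat U)\big[\hat D^{(1)}_{l_1},\dots,\hat D^{(j)}_{l_j}\big].
$$

Call $\bar G$ a *$t$-envelope* of $G$ if $t^j\|\nabla^jG(o,u')\|\le\bar G(u)$ for $1\le j\le K+1$, all possible $o$, and all $u,u'\in[0,1]^r$ with $\|u-u'\|\le t$.

**Lemma 1 (Bias and variance of the debiased average).** Suppose Assumption 1 and (4) hold, $n$ is large, and $\ell n^{\epsilon/2}\le t\le1$. There is an event of probability at least $1-1/n$, not depending on $G$, on which
$$
T_t(G)=\mathbb P_nG(O,U)+\mathsf b(G)+\mathsf e(G).\tag{6}
$$
The random variables $\mathsf b(G)$ and $\mathsf e(G)$ depend only on this fold and its auxiliary noise, are linear in $G$, and satisfy $\mathbb E\,\mathsf e(G)=0$. For every $t$-envelope $\bar G$,
$$
\|\mathsf b(G)\|_{L_2}\lesssim t\,\|\mathbb P_n\bar G(U)\|_{L_2},\qquad
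\|\mathsf e(G)\|_{L_2}\lesssim t\,\|\bar G(U)\|_{L_2}\max_{j\le K}I_j(t)^{-1/2}.
$$

For the second step, let $S(u)=p(u)(1,a(u),\mu(u))^\top$ and $F(s_0,s_1,s_2)=s_1s_2/s_0$. Then
$$
\theta=\mathbb E[XY]-\int F\{S(u)\}\,du.
$$
The function $S$ is Lipschitz and takes values in the box $\mathcal S=[1/L,L]\times[-L,L]^2$, on which $F$ is smooth.

Fix a smooth even function $\omega\ge0$, supported in $[-1,1]$, whose integer translates sum to one. When $1/t$ is an integer and $z\in\{0,t,\dots,1\}^r$, define
$$
\omega_{t,z}(u)=\prod_{i=1}^r\omega\{(u_i-z_i)/t\},\qquad
\pi_{t,z}=\int_{[0,1]^r}\omega_{t,z}\asymp t^r,\qquad
\hat S_{t,z}=\pi_{t,z}^{-1}T_t\{\omega_{t,z}(u)\,o\},
$$
where $T_t$ is applied coordinatewise.

**Algorithm 2 (Estimation of the direct effect).**

1. Set $h=\max(\rho^{1/2},\ell n^{\epsilon/2},n^{-2/7})$ and then $H=h^{2/3}$, rounding each up to the reciprocal of an integer.
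2. Compute $\hat S_{H,z}$ on each of three folds. Take the coordinatewise median and project it onto $\mathcal S$ to get $\tilde S_z$. Put $\tilde S(u)=\sum_z\omega_{H,z}(u)\tilde S_z$.
3. On the other two folds, $i=1,2$, compute $R_z^{(i)}=\hat S^{(i)}_{h,z}-\tilde S(z)$. With $F$ and its derivatives evaluated at $\tilde S(z)$, set
$$
\hat\Psi=\sum_z\pi_{h,z}\Big\{F+\tfrac12\nabla F^\top\big(R_z^{(1)}+R_z^{(2)}\big)+\tfrac12R_z^{(1)\top}\nabla^2F\,R_z^{(2)}\Big\}.
$$
4. Average $\hat\Psi$ over the five cyclic rotations of the folds, and subtract the result from the sample mean of $XY$ to get $\hat\theta$. Repeat with $X$ in place of $Y$ to get $\hat\Sigma$.
5. Clip $\hat\theta$ to $[-1,1]$ and $\hat\Sigma$ to $[1/(2L),1]$. Return $\hat\beta=\hat\theta/\hat\Sigma$.

**Theorem 2 (Upper bound and linear expansion).** Suppose (4) holds and fix a sufficiently small $\epsilon>0$. For large $n$, uniformly over laws satisfying Assumption 1,
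$$
\mathbb E|\hat\beta-\beta|\lesssim n^{-1/2}+\rho+\ell^2n^\epsilon.
$$
If $\rho+\ell^2n^\epsilon=o(n^{-1/2})$, then, uniformly over these laws,
$$
\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_{\mathbb P}(1),\qquad
\varphi=\frac{\{X-a(U)\}\,[Y-\mu(U)-\beta\{X-a(U)\}]}{\Sigma},\tag{7}
$$
and $\mathbb E\varphi^2$ can be estimated consistently.

The function $\varphi$ is the efficient influence function when $U$ is observed. Thus (7) gives oracle Wald intervals whenever $\mathbb E\varphi^2$ stays away from zero.

### 3.3. Numbers of controls and batches

**Corollary 1 (Minimax rate).** Suppose (4) holds and $n$ is large.

(i) Fix $\vartheta<(r+4)/2$. There are $J_0$ and $c>0$, depending only on $(r,\alpha,\gamma,\vartheta)$, such that $J_0\le J\le\ell^{-\vartheta}$ implies
$$
\mathcal R\asymp n^{-1/2}+\rho,\qquad \rho\ge\ell^2n^c.
$$

(ii) If $J\ge\ell^{-(r+4)/2}$, then for every fixed $\epsilon>0$,
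$$
n^{-1/2}+\ell^2n^{-\epsilon}\lesssim\mathcal R\lesssim n^{-1/2}+\ell^2n^\epsilon.
$$

**Corollary 2 (A fixed number of batches).** Let $J$ be fixed.

(i) Suppose $r\le2$ and $J\ge2$, or $r=3$ and $J\ge130$. Put $(\gamma_1,\gamma_2,\gamma_3)=(1/8,1/4,11/24)$. For any sequence $q\ge1$, we have $\mathcal R=O(n^{-1/2})$ if and only if $q\gtrsim n^{\gamma_r}$. If $q/n^{\gamma_r}\to\infty$, some estimator satisfies (7).

(ii) For any $r$, let $q$ be fixed, and let $k^*$ attain
$$
d^*=\max_{k\ge1}\min(d_k,\,2k+2+r/2).
$$
If $J\ge J_{k^*}$, then $\mathcal R\asymp n^{-2/d^*}$. Here $d^*=9/2$ for $r=1$, $d^*=r+3$ for $2\le r\le6$, and $r+3\le d^*<r+4$ for $r\ge7$.

For example, take two batches, one latent dimension and one control. The embedding can be estimated with error $n^{-1/3}=o(n^{-1/4})$, yet the minimax error for $\beta$ is $n^{-4/9}$.

## 4. Discussion

In this model, the geometry supplied by other outcomes greatly reduces the number of controls needed in low dimensions. With few batches, however, the squared embedding error understates the uncertainty that remains.

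The lower bounds with $k\ge2$ use several batches whose individual densities are rough, although the density in each treatment arm is smooth. For two batches and $r\ge3$, our bounds do not match in general. The hard examples also confound treatment with batch, and designs that randomize within batches may be easier.

The estimator is meant to establish attainability, and we make no claim about its finite-sample performance. Noisy batch embeddings, unknown control loadings and smoother nuisance functions are outside our results.

---

# Supplementary material

**Outline.** Appendix A discusses related work. Appendix B proves Theorem 1, Appendix C proves Lemma 1 and Theorem 2, and Appendix D proves the corollaries.

**Notation.** Constants may depend on $(r,L,\alpha,\gamma,\epsilon)$ and on other quantities declared fixed. In Appendix B they depend only on $(r,k)$. The first coordinate vector is $e_1$. For binary strings, $|\eta|$ is the number of ones and $\oplus$ is addition modulo two.

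## A. Related work

**Integration and latent confounding.** Wang et al. (2017) obtain root-$n$ inference with finitely many negative controls in a linear Gaussian model. Feng (2026) and Deaner et al. (2026) give sufficient conditions for root-$n$ inference in nonlinear factor models with many proxies that are comparable across treatment arms. Ding et al. (2026) model batches as different diffeomorphic images of one manifold, much as in Assumption 1(i). They analyse an alignment algorithm rather than a downstream effect.

**Generated covariates.** The aligned embedding is a generated covariate in the sense of Mammen et al. (2012) and Hahn & Ridder (2013). Escanciano & Pérez-Izquierdo (2026) construct first-order corrections for such covariates, including learned embeddings. These papers give expansions and sufficient conditions. We are not aware of a published minimax rate for (1) under unknown alignment.

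**Nonlinear functionals.** Random signs on small blocks are a classical lower-bound device (Bickel & Ritov, 1988; Birgé & Massart, 1995). Robins et al. (2009) apply them to the expected conditional covariance with observed covariates. For $r=1$, the exponent in $\rho_1$ is the Bickel–Ritov exponent for the integrated squared derivative of a twice differentiable function. Moment matching follows Lepski et al. (1999), and the agreement of low-order moments of even and odd binary strings is standard. Gaussian sample duplication appears in Nemirovski (2000). Taylor corrections with selected products of resolution levels follow Kerkyacharian & Picard (1996) and Robins et al. (2008).

The additional work here has two parts. We realize moment matching through invertible maps while keeping the arm densities Lipschitz, and we match the resulting two-scale rate.

## B. Lower bounds

### B.1. Proof of Theorem 1

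For the term $n^{-1/2}$, take every $f_b$ to be the identity, $(B,V)$ uniform, and $X$ an independent fair coin. Let $Y\in\{-1,1\}$ have mean $tX$ given $(B,V,X)$. Then $\beta=t$, and the two-point argument with $t=0$ and $t=cn^{-1/2}$ applies. It remains to prove the claims about $\rho_k$.

**Part (1) Two priors with separated effects.** Let $c_1>0$ be a small constant. Choose $h\in[c_1\rho_k^{1/2}/2,\,c_1\rho_k^{1/2}]$ with $1/h$ an even integer. Partition the half-cube $\{u_1\le1/2\}$ into *blocks* $A=z_A+[0,h]^r$. Fix a nonzero smooth function $\psi$, supported in $[1/3,2/3]^r$, with $0\le\psi\le1/2$ and sufficiently small $C^{k+1}$ norm. Put $\lambda(u)=\psi\{(u-z_A)/h\}$ on $A$, and $\lambda=0$ outside the blocks.

For every array of signs $(\sigma_{x,A})$, Part (2) constructs laws of $(B,V,X,U)$ with the following properties.

(a) Assumption 1(i) holds, and the law of $(B,V,X)$ is always the same.

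(b) Each $f_b$ maps each block onto itself and is the identity outside the blocks.

(c) $\mathbb P(X=1)=1/2$. Given $X=x$, the density of $U$ is $1+\sigma_{x,A}g$ on $A$ and one outside the blocks. Here $g$ is a fixed 1-Lipschitz function supported in the block interiors, with $|g|\le1/2$, $\int_Ag=0$ and $\int g^2\asymp h^2$.

Set $Y=X\tau(V)$, where $\tau(v)=-1/4+2(v_1-1/2)_+$. Then $\int\tau=0$, and $\tau(V)=\tau(U)$ by (b). Thus $\operatorname{Cov}(X,Y\mid U)=\tau(U)a(U)\{1-a(U)\}$.

Draw the signs $\sigma_{1,A}$ independently and uniformly. Under the null prior, set $\sigma_{0,A}=\sigma_{1,A}$. Then $a=1/2$ and $p=1+\sigma_{1,A}g$. Since $\tau$ is constant on the blocks, $\beta=0$.

Under the alternative prior, set $\sigma_{0,A}=-\sigma_{1,A}$. Then $p=1$ and $a=(1+\sigma_{1,A}g)/2$, so
$$
\beta=\frac{\int\tau(1-g^2)}{\int(1-g^2)}=\frac{\int g^2}{4(1-\int g^2)}\asymp h^2.
$$
In both cases Assumption 1(iii) holds with $L=8$.

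**Part (2) Constructing the batches.** Let $\bar J=\lfloor J/J_k\rfloor$, so that $\bar J\asymp J$. We form $\bar J$ groups of $J_k$ batches. Each leftover batch has probability $1/J$, uniform $V$, the identity map, and an independent fair coin for $X$.

Suppose first that $k=1$. Each group has one batch with $X=0$ and one with $X=1$, each with probability $1/J$ and uniform $V$. In arm $x$, set
$$
f_b^{-1}(u)=u+\sigma_{x,A}h^2\lambda(u)e_1\qquad(u\in A).
$$
For small $h$, this is a diffeomorphism close to the identity in $C^1$, with Jacobian $1+\sigma_{x,A}h^2\partial_1\lambda$. Hence (a)–(c) hold with $g=(2\bar J/J)h^2\partial_1\lambda$.

Now suppose $k\ge2$. Put $M=\lceil h^{-1/k}\rceil$ and $\delta=h/M$. Divide the blocks into cubes $Q$ of side $\delta$ and centre $z_Q$, and retain those meeting the support of $\lambda$. For small $h$, the concentric cube $2Q$ of side $2\delta$ lies inside its block. Colour each $Q$ by the parities $\nu\in\{0,1\}^r$ of its grid coordinates. Doubled cubes of the same colour have disjoint interiors.

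Let $\chi$ be smooth, supported in $(-1,1)^r$, and equal to one on $[-1/2,1/2]^r$. For a small constant $\kappa>0$, define
$$
T_j^Q(v)=v+j\kappa\delta\,\chi\{(v-z_Q)/\delta\}\,e_1\qquad(0\le j\le k).
$$
Its derivative is within $O(\kappa)$ of the identity. It is therefore a diffeomorphism that fixes the complement of $2Q$ and translates $Q$ by $j\kappa\delta e_1$. Write $1+w_j^Q$ for the density of the image of Lebesgue measure under $T_j^Q$. The function $w_j^Q$ is supported in $2Q$, has integral zero, and is $O(\kappa)$. Choose $\kappa$ small enough that
$$
w=\sum_Q\sum_{\eta\in\{0,1\}^k}w^Q_{|\eta|}\quad\text{satisfies}\quad|w|\le1/2.
$$

For each group $i$, arm $x$ and retained cube $Q\subset A$, independently draw $\zeta_{i,x,Q}\in\{0,1\}^k$ uniformly subject to
$$
(-1)^{|\zeta_{i,x,Q}|}=\sigma_{x,A}.
$$
These strings are part of the prior. Group $i$ has the following $2^{r+k}+1$ batches with $X=x$.

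- There is one batch for each colour $\nu$ and each $\eta\in\{0,1\}^k$. The joint density of $(B,V)$ on this batch is $J^{-1}\{1+(-1)^{|\eta|}\sum_Q\lambda1_Q\}$, summing over cubes of colour $\nu$. Its map is $T^Q_{|\eta\oplus\zeta_{i,x,Q}|}$ on each such $2Q$, and the identity elsewhere.
- One further batch has density $J^{-1}(1-w)$ and the identity map.

The terms containing $(-1)^{|\eta|}$ cancel on summing over $\eta$. So these densities define a probability law with balanced arms, and (a) and (b) hold.

In batch $(i,x,\nu,\eta)$, the joint density of $(B,U)$ is $J^{-1}$ times
$$
1+\sum_{Q\text{ of colour }\nu}\Big\{w^Q_{|\eta\oplus\zeta|}(u)+(-1)^{|\eta|}(\lambda1_Q)\big(u-|\eta\oplus\zeta|\kappa\delta e_1\big)\Big\},\qquad\zeta=\zeta_{i,x,Q}.
$$
As $\eta$ varies, $\eta\oplus\zeta$ runs through $\{0,1\}^k$, and $(-1)^{|\eta|}=\sigma_{x,A}(-1)^{|\eta\oplus\zeta|}$. On summing over $(\nu,\eta)$, the first terms in braces give $w$, which the further batch cancels. The second terms give $\sigma_{x,A}$ times a $k$th finite difference of $\lambda$. Thus the arm densities have the form in (c) for every realization of the strings, with
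$$
g(u)=\frac{2\bar J}J\sum_{j=0}^k(-1)^j\binom kj\lambda(u-j\kappa\delta e_1).
$$
On block $A$, this equals
$$
\frac{2\bar J}J\Big(\frac\kappa M\Big)^k\int_{[0,1]^k}\partial_1^k\psi\Big(\frac{u-z_A}h-\frac{\kappa(t_1+\dots+t_k)}Me_1\Big)\,dt.
$$
Since $2^{-k}h\le M^{-k}\le h$ and $\partial_1^k\psi\not\equiv0$, the remaining claims in (c) follow for small $h$.

**Part (3) Indistinguishability.** For laws with densities $p_+$ and $p_-$, let
$$
\Lambda(P_+,P_-)=\int\frac{(p_+-p_-)^2}{p_++p_-}.
$$
This lies between $\int(\sqrt{p_+}-\sqrt{p_-})^2$ and twice that quantity. Hence, for product laws, it is at most twice the sum of its values on the factors. The squared total variation distance is at most $\Lambda/2$.

Condition on all the $(B,V,X,Y)$, whose law is the same under both priors. The controls in different blocks are then independent. In block $A$, let $P_{x,\pm}$ be the law of the controls from the grouped batches in arm $x$, given $\sigma_{x,A}=\pm1$. The two priors give
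$$
\tfrac12(P_{0,+}\otimes P_{1,+}+P_{0,-}\otimes P_{1,-}),\qquad
\tfrac12(P_{0,+}\otimes P_{1,-}+P_{0,-}\otimes P_{1,+}).
$$
Both the sum and the difference of these laws factorize. Their divergence is therefore
$$
\tfrac12\Lambda(P_{0,+},P_{0,-})\,\Lambda(P_{1,+},P_{1,-}).\tag{S1}
$$

For $k\ge2$, let $N_{i,x,Q}$ count the units with $V\in2Q$ in the batches whose maps use $\zeta_{i,x,Q}$. The means of their controls are affine in that string, since $|\eta\oplus\zeta|$ is affine in $\zeta$. Each mean varies by $O(\delta)$. Different strings affect disjoint sets of units, so Lemma B1 gives
$$
\Lambda(P_{x,+},P_{x,-})\lesssim\sum_i\sum_{Q\subset A}(q\delta^2N_{i,x,Q})^k.
$$
Counts $N,N'$ from different arms are multinomial counts of disjoint events, each of probability $O(\delta^r/J)$. Their joint factorial moment of orders $(j,j')$ is thus at most $(Cm\delta^r)^{j+j'}$. It follows that
$$
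\mathbb E[N^kN'^k]\lesssim\{m\delta^r\max(1,m\delta^r)^{k-1}\}^2.
$$
There are at most $h^{-r}$ blocks, and at most $J(h/\delta)^r$ pairs $(i,Q)$ per block. By (S1), the divergence between the two mixtures of full samples is at most
$$
Ch^r\{nq^k\delta^{2k}\max(1,m\delta^r)^{k-1}\}^2\le Ch^rI_k(h)^2,\tag{S2}
$$
because $\delta\le h^{1+1/k}$.

For $k=1$, the two possible means of each control differ by $O(h^2)$. Lemma B1 bounds each factor in (S1) by $Cqh^4$ times the number of units in that arm and block. The total divergence is at most $Ch^{-r}(qh^4nh^r)^2=Ch^rI_1(h)^2$, as in (S2).

Finally, $h^rI_k(h)^2\le c_1^r$. For small $c_1$, the total variation distance is at most $1/2$. The priors have $\beta=0$ and a common value $\beta\asymp\rho_k$, respectively. This proves the testing claim, and Le Cam's argument gives the risk bound. ∎

### B.2. Auxiliary lemma

**Lemma B1 (Parity mixtures).** Let the vector $v_\zeta$ be affine in $\zeta\in\{0,1\}^k$, with $\|v_\zeta-v_0\|^2\le t$. Let $P_+$ and $P_-$ average $\mathcal N(v_\zeta,I)$ over even and odd strings. Then $\Lambda(P_+,P_-)\le C_kt^k$.

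*Proof.* Since $\Lambda\le2$, assume $t\le1$. Translate so that $v_0=0$, and let $\phi_\zeta$ be the density of $\mathcal N(v_\zeta,I)$. Keeping only $\phi_0$ in the denominator gives
$$
\Lambda(P_+,P_-)\le\int\frac{\{\sum_\zeta(-1)^{|\zeta|}\phi_\zeta\}^2}{\phi_0}
=\sum_{\zeta,\zeta'}(-1)^{|\zeta|+|\zeta'|}\exp\langle v_\zeta,v_{\zeta'}\rangle.
$$
The alternating sum annihilates polynomials in $\zeta$ of degree below $k$. Expanding the exponential therefore bounds the display by $4^k\sum_{j\ge k}t^j/j!\le e\,4^kt^k$. ∎

## C. Higher-order semiparametric inference

### C.1. Proof of Lemma 1

**Part (1) Decomposition.** Call the values of $(B,V,X,Y)$ in the fold the *design*. Given the design, the $W^{(s)}$ are independent $\mathcal N\{U,(K+1)q^{-1}I_r\}$ vectors, as a covariance calculation shows. Let $\mathcal F$ be generated by the design and $W^{(0)}$.

Put $\delta_l=2^{-l}$, $\Gamma_{l_-}=\Pi_{l_-}$, and $\Gamma_l=\Pi_l-\Pi_{l-1}$ for $l>l_-$. The partitions are nested, so each $\Gamma_l$ is an orthogonal projection with $\Gamma_l\preceq\Pi_l$. Define $D_{l_-}=\Pi_{l_-}U-\hat U$ and $D_l=\Gamma_lU$ for $l>l_-$. Then
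$$
U-\hat U=\sum_lD_l,\qquad\hat D_l^{(s)}=D_l+\Gamma_l(W^{(s)}-U).
$$
For $l>l_-$, the Lipschitz property of $f_b$ gives $\|D_{l,i}\|\lesssim\delta_l$ for every unit $i$.

Let $\mathcal E_0$ be the event that every batch has at least $cm\ell^r$ units in every cube of level $l_-$. On $\mathcal E_0$, given the design, $\|D_{l_-,i}\|$ is bounded by the norm of a centred Gaussian vector with coordinate variance $O\{(qm\ell^r)^{-1}\}=O(\ell^2)$. Hence, on $\mathcal E_0$, for each fixed $j$ and every level $l$,
$$
\mathbb E[\|D_{l,i}\|^j\mid\text{design}]\lesssim\delta_l^j,\qquad
\mathbb E[\|U_i-\hat U_i\|^j\mid\text{design}]\lesssim\ell^j.\tag{S3}
$$
Let $\mathcal E=\mathcal E_0\cap\{\max_i\|U_i-\hat U_i\|\le t\}$, which belongs to $\mathcal F$. By (5), $t/\ell\ge n^{\epsilon/2}$, and binomial and Gaussian tail bounds, $\mathbb P(\mathcal E^c)\le1/n$ for large $n$. Set
$$
\mathsf b(G)=1_{\mathcal E}\{\mathbb E[T_t(G)\mid\mathcal F]-\mathbb P_nG(O,U)\},\qquad
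\mathsf e(G)=1_{\mathcal E}\{T_t(G)-\mathbb E[T_t(G)\mid\mathcal F]\}.
$$
These are linear in $G$ and satisfy (6) on $\mathcal E$, and $\mathbb E\,\mathsf e(G)=0$.

**Part (2) Two geometric sums.** Fix $j\ge2$. For a tuple of levels, write $x_s=l_s-l_j^*$, $M=\max_sx_s$ and $A=\sum_sx_s-M$. The tuple is retained exactly when $A+M/2\le0$. We always have $A\le(j-1)M$ and $A-(j-2)M\le x_s\le M$.

For a retained tuple, $A\le0$ and $|M|\le2|A|$, so $A\le-c\|x\|_\infty$. For an omitted tuple, $M>0$ and $|A|\le jM$, so $A+M\ge M/2\ge c\|x\|_\infty$. Therefore
$$
\sum_{\text{retained}}2^{rA/2}\lesssim1,\qquad\sum_{\text{omitted}}2^{-(A+M)}\lesssim1.\tag{S4}
$$
Write $\delta_*=2^{-l_j^*}\asymp\max(t^{1+1/j},m^{-1/r})$. A tuple can be omitted only when $l_j^*<l_+$, in which case $\delta_*\le t^{1+1/j}$.

**Part (3) Bias.** Conditional expectation given $\mathcal F$ replaces every $\hat D_l^{(s)}$ by $D_l$. By Taylor's theorem,
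$$
|\mathsf b(G)|\le1_{\mathcal E_0}\mathbb P_n\Big[\bar G(U)\Big\{\sum_{j=2}^Kt^{-j}\sum_{\text{omitted}}\prod_{s=1}^j\|D_{l_s}\|+t^{-K-1}\|U-\hat U\|^{K+1}\Big\}\Big].
$$
By (S3), (S4) and Hölder's inequality, the $j$th term in braces has $L_2$ norm $O(t^{-j}\delta_*^j)=O(t)$ given the design, or is zero. The last term has conditional norm $O\{(\ell/t)^{K+1}\}$, and $(\ell/t)^{K+1}\le1/n\le t$. Minkowski's inequality gives the bound on $\mathsf b(G)$.

**Part (4) Variance.** For $j=1$, the levels telescope. The centred term is $\mathbb P_n\nabla G(O,\hat U)^\top(W^{(1)}-U)$. Its $L_2$ norm on $\mathcal E$ is at most a constant times
$$
t^{-1}(nq)^{-1/2}\|\bar G(U)\|_{L_2}=tI_1(t)^{-1/2}\|\bar G(U)\|_{L_2}.
$$

For $j\ge2$, fix a retained tuple and expand its centred term in coordinates. It is a sum of boundedly many terms of the form
$$
\mathbb P_n\Big\{w\prod_{s\in\mathcal A}\Gamma_{l_s}\varepsilon^{(s)}\Big\},\qquad\varnothing\ne\mathcal A\subseteq\{1,\dots,j\}.
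$$
The vectors $\varepsilon^{(s)}$ have independent $\mathcal N\{0,(K+1)/q\}$ entries and are independent of one another and of $\mathcal F$. The weights are $\mathcal F$-measurable, and on $\mathcal E$ they satisfy
$$
|w_i|\le t^{-j}\bar G(U_i)\prod_{s\notin\mathcal A}\|D_{l_s,i}\|.
$$

The conditional second moment is of order $n^{-2}q^{-|\mathcal A|}w^\top(\bigodot_{s\in\mathcal A}\Gamma_{l_s})w$, where $\odot$ is the entrywise product. By the Schur product theorem, replacing each $\Gamma_{l_s}$ by $\Pi_{l_s}$ can only increase it.

Let $N_l(i)$ be the size of unit $i$'s averaging group at level $l$, and let $s'$ maximize $l_s$ over $\mathcal A$. The matrix $\bigodot_{s\in\mathcal A}\Pi_{l_s}$ is symmetric with nonnegative entries. By nesting, its $i$th row sums to $\prod_{s\in\mathcal A\setminus\{s'\}}N_{l_s}(i)^{-1}$. Hence
$$
w^\top\Big(\bigodot_{s\in\mathcal A}\Pi_{l_s}\Big)w\le\sum_iw_i^2\prod_{s\in\mathcal A\setminus\{s'\}}N_{l_s}(i)^{-1}.
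$$

For $l<l_+$, given unit $i$'s design variables, $N_l(i)-1$ is binomial with mean at least $cm\delta_l^r$. The standard inverse-moment bound for a binomial gives $\mathbb E[N_l(i)^{-j}\mid\text{unit }i]\lesssim(m\delta_l^r)^{-j}$. This also holds for $l=l_+$, where $N_l(i)=1$ and $m\delta_l^r\le1$.

Integrate first over $W^{(0)}$, using (S3), and then over the design, using Hölder's inequality. The second moment on $\mathcal E$ is at most
$$
Ct^{-2j}\|\bar G(U)\|_{L_2}^2\,(nq)^{-1}\prod_{s\in\mathcal A\setminus\{s'\}}(qm\delta_{l_s}^r)^{-1}\prod_{s\notin\mathcal A}\delta_{l_s}^2.
$$

Let $s''$ maximize $l_s$ over all $s$, taking $s''=s'$ if possible. If $s''\notin\mathcal A$, bound the factor $\delta_{l_{s''}}^2$ by $\delta_{l_{s'}}^2$. Every level has $\delta_l\le\ell$, and hence $\delta_l^2\le(qm\delta_l^r)^{-1}$. The two products together are therefore at most
$$
\prod_{s\ne s''}(qm\delta_{l_s}^r)^{-1}=(qm\delta_*^r)^{-(j-1)}2^{rA}.
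$$
By (3), $nq(qm\delta_*^r)^{j-1}\asymp t^{-2j-2}I_j(t)$. So the tuple contributes at most $Ct\,I_j(t)^{-1/2}2^{rA/2}\|\bar G(U)\|_{L_2}$ to the $L_2$ norm. Summing with (S4) completes the proof. ∎

### C.2. Proof of Theorem 2

Replace every $T_t$ by the right side of (6). This preserves linearity and independence between folds. It changes the estimator only on an event of probability $O(1/n)$, which is harmless because $\hat\beta$ is bounded.

**Part (1) Bandwidths.** By (5), $h,H\to0$ when $\epsilon$ is small, and $nh^{\max(r,7/2)}\ge1$. Each of $r$, $2+r/2$, $2(r+2)/3$ and $8/3$ is at most $\max(r,7/2)$. Thus
$$
nh^r\ge1,\qquad n^{-1}\le h^{2+r/2},\qquad nH^{r+2}\ge1,\qquad Hn^{-1/2}\lesssim h^2.\tag{S5}
$$
We also claim that, for every $j$,
$$
I_j(h)\ge h^{-r/2},\qquad I_j(H)\ge H^{-r}.\tag{S6}
$$
The first inequality holds because $h^2\ge\rho$. For the second, (3) gives
$$
H^rI_j(H)\ge J(qmH^{d_j'})^j,\qquad d_j'=r+2+\frac{r+2}j-\frac r{j^2}.
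$$
For $r\ge2$, we have $d_j'\le r+2+(r+2)^2/(4r)\le3(r+2)/2$. The bound $d_j'\le3(r+2)/2$ also holds for $r=1$ and $j\ge2$. In these cases $qmH^{d_j'}\ge qmh^{r+2}\ge1$. If $r=j=1$, then $HI_1(H)=nqH^5\ge nqh^{9/2}\ge1$. This proves (S6).

**Part (2) The pilot.** Put $S_{t,z}=\pi_{t,z}^{-1}\int\omega_{t,z}S$, which lies in $\mathcal S$ and is within $O(t)$ of $S(z)$. Each coordinate of $\omega_{t,z}(u)o$ has the $t$-envelope $\bar G(u)=C1(\|u-z\|_\infty\le2t)$. For $t\in\{h,H\}$, this envelope satisfies $\|\bar G(U)\|_{L_2}\lesssim t^{r/2}$ and $\|\mathbb P_n\bar G(U)\|_{L_2}\lesssim t^r$. Lemma 1, (S5) and (S6) give
$$
\|\hat S_{H,z}-S(z)\|_{L_2}\lesssim H+(nH^r)^{-1/2}\lesssim H.
$$
A median of three is in error by more than $x$ only if two of its inputs are. By independence, this has probability $O(H^4/x^4)$. Hence $\|\tilde S_z-S(z)\|_{L_3}\lesssim H$.

Only boundedly many $\omega_{H,z}$ are nonzero at any point, and they sum to one. In particular, $\partial_i\tilde S(u)=\sum_z\partial_i\omega_{H,z}(u)\{\tilde S_z-S(u)\}$. Consequently,
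$$
\|\tilde S(u)-S(u)\|_{L_3}\lesssim H,\qquad\|\tilde S(u)-\tilde S(u')\|_{L_3}\lesssim\|u-u'\|.\tag{S7}
$$

**Part (3) Expansion.** Drop the subscript $h$, and put $e_z^{(i)}=\hat S_z^{(i)}-S_z$. The function
$$
\Phi(s,s')=\nabla F(s)+\nabla^2F(s)(s'-s)
$$
is Lipschitz on $\mathcal S^2$. With $w_z=\Phi\{\tilde S(z),S_z\}$, we have
$$
\hat\Psi=\Psi_0+\frac12\sum_{i=1}^2\sum_z\pi_zw_z^\top e_z^{(i)}+\frac12\sum_z\pi_ze_z^{(1)\top}\nabla^2F\{\tilde S(z)\}e_z^{(2)}.\tag{S8}
$$
Here $\Psi_0$ is the $\pi_z$-weighted sum of the quadratic Taylor approximations to $F(S_z)$ around $\tilde S(z)$.

By (S7), $\mathbb E|\Psi_0-\sum_z\pi_zF(S_z)|\lesssim H^3\lesssim h^2$. Also,
$$
\int F(S)-\sum_z\pi_zF(S_z)=\sum_z\int\omega_z\{F(S)-F(S_z)\}=O(h^2),
$$
because the term linear in $S-S_z$ integrates to zero.

**Part (4) The linear term.** Condition on the pilot, and let $G^*(o,u)=\sum_z\omega_z(u)w_z^\top o$. Then
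$$
\sum_z\pi_zw_z^\top e_z^{(i)}=T_h^{(i)}(G^*)-\mathbb PG^*.
$$
Put $w(u)=\Phi\{\tilde S(u),S(u)\}$. The derivatives of $\sum_z\omega_z$ vanish, so $G^*$ has the $h$-envelope
$$
\bar G^*(u)=C\sum_{z:\|z-u\|_\infty\le2h}\|w_z-w(u)\|.
$$
By (S7), its second moment over the pilot is $O(h^2)$, uniformly in $u$. Lemma 1 and (S6) show that $\mathsf b(G^*)$ and $\mathsf e(G^*)$ are $O(h^2)$ in $L_2$.

Again by (S7), $G^*(O,U)$ is within $O(H)$ in $L_2$ of
$$
G^0(O,U)=\nabla F\{S(U)\}^\top O=X\mu(U)+Ya(U)-a(U)\mu(U).
$$
By (S5), the contribution of each fold is therefore $(\mathbb P_n-\mathbb P)G^0$, up to $O(h^2)$ in $L_2$.

**Part (5) The quadratic term.** On either fold, write $e_z=b_z+\xi_z$, where $b_z=\pi_z^{-1}\mathsf b(\omega_zo)$. Then $\|b_z\|_{L_2}\lesssim h$ and $\mathbb E\xi_z=0$.

For fixed vectors $v_z$, consider $G=\sum_z\pi_z^{-1}\omega_zv_z^\top o$. Both $G$ and its envelope $Ch^{-r}\sum_z\|v_z\|1(\|u-z\|_\infty\le2h)$ have second moment $O(h^{-r}\sum_z\|v_z\|^2)$. Lemma 1, (S5) and (S6) give
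$$
\operatorname{Var}\Big(\sum_zv_z^\top\xi_z\Big)\lesssim(n^{-1}+h^{2+r/2})h^{-r}\sum_z\|v_z\|^2\lesssim h^{2-r/2}\sum_z\|v_z\|^2.\tag{S9}
$$

Expand the last sum in (S8), noting that $\sum_z\pi_z=1$ and $\sum_z\pi_z^2\lesssim h^r$. The product of the two $b$ terms is $O(h^2)$ in $L_1$. For the other products, condition on the pilot and one fold, and apply (S9) to the remaining fold. Each mixed product has second moment $O(h^{2-r/2}h^rh^2)=O(h^4)$. The product of the two $\xi$ terms has second moment $O(h^{2-r/2}h^rh^{2-r/2})=O(h^4)$.

**Part (6) Combining the terms.** Averaging over rotations gives every fold equal weight. Since $XY-G^0=\{X-a(U)\}\{Y-\mu(U)\}$, we obtain, with $\mathbb P_n$ now denoting the full sample average,
$$
\mathbb E\big|\hat\theta-\theta-(\mathbb P_n-\mathbb P)[\{X-a(U)\}\{Y-\mu(U)\}]\big|\lesssim h^2\lesssim\rho+\ell^2n^\epsilon+n^{-4/7}
$$
before clipping. The same argument applies to $\hat\Sigma$.

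The ratio is smooth on the clipping rectangle, and $(\theta,\Sigma)$ stays away from its boundary. The risk bound follows, and the delta method gives (7).

For variance estimation, evaluate the pilot at the embeddings $\hat U_i$ of a main fold. When $\|\hat U_i-U_i\|\le h$,
$$
\|\tilde S(\hat U_i)-S(U_i)\|\le\sum_{z:\|z-U_i\|_\infty\le2H}\|\tilde S_z-S(U_i)\|,
$$
where $z$ ranges over the pilot grid. The right side is $O(H)$ in $L_2$. Ratios of the coordinates of $\tilde S(\hat U_i)$ are thus bounded, consistent estimates of $a(U_i)$ and $\mu(U_i)$. Substituting them, together with $\hat\beta$ and $\hat\Sigma$, into the fold average of $\varphi^2$ gives a consistent estimator. ∎

## D. Numbers of controls and batches

### D.1. Proof of Corollary 1

Write $\rho_k^{1/2}=\min(h_k',h_k'')$ for the two branches of (2). Then
$$
h_k'\ge n^{-1/(2k)}q^{-1/2},\qquad h_k''=\ell\,\{J\ell^{(r+4)/2-r/k}\}^{-1/(kd_k)}.
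$$
By (5), there is $c>0$ such that $h_k'\ge\ell n^c$ for all $k$ beyond a constant. Since $d_k\ge2$, we also have $|\log(h_k''/\ell)|\le(C/k)\log n$.

For (i), fix a large $k_1$ with $r/k_1<(r+4)/2-\vartheta$. Then $\rho_{k_1}\ge\ell^2n^{c'}$ for some $c'>0$, whereas $\rho_k\le\ell^2n^{2C/k}$ for every $k$. Hence, for a constant $k_0$,
$$
\rho=\max_{k\le k_0}\rho_k\ge\ell^2n^{c'}.\tag{S10}
$$
This step needs no lower bound on $J$. Apply Theorem 2 with $\epsilon\le c'$, and Theorem 1 with $J_0=J_{k_0}$.

For (ii), $h_k''\le\ell$ for every $k$, so $\rho\le\ell^2$. Theorem 2 gives the upper bound. A sufficiently large fixed $k$ has $\rho_k\ge\ell^2n^{-\epsilon}$. Since $J\to\infty$, Theorem 1 applies to this $k$ for large $n$. ∎

### D.2. Proof of Corollary 2

For fixed $J$ and $k$, (2) shows that $\rho_k=O(n^{-1/2})$ if and only if $q\gtrsim n^{\gamma_{r,k}}$, where
$$
\gamma_{r,k}=\min\Big\{\frac12+\frac{r-4}{8k},\ \frac{d_k}4-1\Big\}.
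$$
Moreover, $\rho_k=o(n^{-1/2})$ when $q/n^{\gamma_{r,k}}\to\infty$.

For $r\le3$, $d_k$ decreases in $k\ge2$. For $r\le2$, we also have $d_1\ge d_2$, so the largest exponents are $\gamma_{1,1}=1/8$ and $\gamma_{2,1}=1/4$. For $r=3$, the first three exponents are $3/8$, $7/16$ and $11/24$. All later ones are below $d_3/4-1=11/24$.

Necessity in (i) follows from Theorem 1, using $k=1$ for $r\le2$ and $k=3$, $J_3=130$, for $r=3$. For sufficiency, add Gaussian noise to $W$, if necessary, to replace $q$ by $\min(q,m^{3/5})$. Then (4) and (S10) hold, and Theorem 2 gives both the risk bound and (7).

For (ii), (2) and (S10) give $\rho\asymp\rho_{k^*}\asymp n^{-2/d^*}$. To evaluate $d^*$, use
$$
d_k=r+3-\frac{(k-2)(2k-r)}{2k^2}.
$$
For $r=1$, the maximum is $9/2$, at $k=1$. For $2\le r\le6$, no integer lies strictly between $2$ and $r/2$, so $d_k\le r+3$. The choice $k=2$ attains this value, as does $k=1$ when $r=2$.

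For $r\ge7$, the choice $k=\lfloor r/2\rfloor$ gives $d^*\ge r+3$. If $2k+2+r/2\ge r+4$, then $k\ge(r+4)/4$, and hence $d_k<r+4$. Thus $d^*<r+4$.

In every case $d^*>4$, so $\rho$ dominates $n^{-1/2}$. Theorems 1 and 2 complete the proof. ∎
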